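# Does the Choice of Norm Break Explainability? Tight Limits on Provable Explanations for Neural Additive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Cardinally-minimal sufficient explanations are intractable for general neural networks. Recent work computes them with polynomially many solver calls for neural additive models (NAMs) with sparse feature interactions, and states this guarantee for every $\ell_p$ perturbation ball. We show that it stops at $p=\infty$. For every rational $p\ge1$, it is $\Sigma_2^P$-hard to tell whether a prediction has an explanation with at most $n^{\delta}$ features or needs more than $n^{1-\delta}$. This holds with no interactions and two ReLUs per feature. We then determine the cost of a repair. For sparse NAMs, we compute an explanation that is sufficient at the requested radius and no larger than any explanation that keeps a small margin at $1+\eta$ times that radius. For inverse-polynomial margins this takes time $n^{\tilde O(1/\eta)}$, and the exponent is optimal up to logarithmic factors under the Exponential Time Hypothesis.

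## 1 Introduction

A sufficient explanation is a set of features whose values determine a prediction throughout a neighborhood of the input. For general neural networks, finding a smallest one is $\Sigma_2^P$-hard [3], and so is approximating its size within $n^{1/2-\delta}$ [4].

Additive architectures appear to avoid this barrier. Bassan et al. [2] compute smallest explanations for first-order NAMs with few verification queries. Refaeli, Elboher, Katz and Bassan [1] extend the guarantee to models whose interactions form small disjoint groups, and identify interactions as the source of hardness. Both works allow an arbitrary $\ell_p$ ball.

However, a model can be additive while its neighborhood couples the features. When $p$ is finite, all features draw on one perturbation budget.

**Our contributions.** We show that this shared budget alone restores the hardness of general networks.

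- **Hardness without interactions.** For every rational $p\ge1$, smallest explanations of first-order NAMs are $\Sigma_2^P$-hard to approximate within $n^{1-\delta}$ (Theorem 3). The exponent is optimal. It improves on the exponent $1/2$ of [4], for a much smaller model class.
- **A tractable relaxation.** A small slack in the radius and margin restores polynomial query complexity for sparse NAMs of any order. With constant radius slack, no mixed-integer solver is needed (Theorem 6).
- **A matching lower bound.** Under the Exponential Time Hypothesis (ETH), the exponent of the solver-free algorithm is optimal up to logarithmic factors (Theorem 7).

The main text gives the ideas, and the appendices give complete proofs.

## 2 Preliminaries

**Notation.** Let $[n]=\{1,\dots,n\}$. A score $F:\mathbb R^n\to\mathbb R$ induces the classifier $\mathbb I[F\ge0]$. We fix a rational $p\ge1$ and explain an input $x$ with $\theta:=F(x)>0$. Our algorithms certify strict positivity, so negating $F$ handles the case $F(x)<0$.

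### 2.1 Sparse Any-Order NAMs

**Definition 1 (Sparse NAM [1]).** An *$s$-sparse NAM* is a score
$$F(z)=b+\sum_{\ell=1}^m G_\ell(z_{C_\ell}),$$
where $C_1,\dots,C_m$ partition $[n]$, each $|C_\ell|\le s$, and each $G_\ell$ is a ReLU network with rational weights. It is *first-order* if $s=1$.

### 2.2 Neural Network Verification

As in [1], we assume a sound and complete verifier. A query asks whether one component $G_\ell$ is at least a given threshold on an $\ell_p$ ball in which some coordinates are fixed.

## 3 Provable Explanations under Finite Norms

For $S\subseteq[n]$, let
$$\mu(S,\rho)=\min\{F(z): z_S=x_S,\ \|z-x\|_p\le\rho\}.$$

**Definition 2 (Sufficient Explanation).** The set $S$ is *sufficient* at radius $\epsilon$ if $\mu(S,\epsilon)\ge0$. We write $\mathrm{OPT}$ for the smallest size of such a set.

The algorithm of [1] computes the worst deviation of each component at the full radius $\epsilon$, and requires these deviations to sum to at most $\theta$. This is sound for every $p$. The proof of minimality for sparse models [1, Section 6] concatenates the componentwise perturbations. For finite $p$, the result can leave the ball.

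**Example.** Let $F(z)=\frac52-z_1-z_2-z_3-z_4$, with $x=0$, $p=2$ and $\epsilon=1$. By Cauchy–Schwarz, $F\ge\frac12$ on the ball, so $\mathrm{OPT}=0$. Each free feature has deviation $1$, so the algorithm of [1] fixes two features.

The experiments of [1] use $p=\infty$ and are unaffected. We now ask whether a different algorithm could deliver the guarantee for finite $p$.

## 4 Hardness of Approximating Minimal Explanations for First-Order NAMs

> **Gap Minimum Sufficient Explanation (Gap-MSE$_{p,\delta}$).** Given a first-order NAM on $n$ features, an input $x$ and a radius $\epsilon$, distinguish $\mathrm{OPT}\le n^\delta$ from $\mathrm{OPT}>n^{1-\delta}$.

**Theorem 3.** *For every rational $p\ge1$ and every $\delta\in(0,\frac12)$, Gap-MSE$_{p,\delta}$ is $\Sigma_2^P$-hard, even if each component is monotone and has two ReLUs.*

Consequently, for any $\delta>0$, no polynomial-time algorithm with an NP oracle achieves ratio $n^{1-\delta}$ unless the polynomial hierarchy collapses. In particular, the oracle bounds of [1, 2] cannot hold for these norms. Ratio $n$ is trivial: return $\emptyset$ if it is sufficient, and $[n]$ otherwise.

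The proof turns the ball into a knapsack constraint, so that an explanation must block every solution of a subset-sum instance. The standard way to protect auxiliary items from being blocked is to duplicate them [8]. Making $n^{1-\delta}$ copies of each would leave room for only $n^\delta$ distinct items.

We instead encode a counterexample to sufficiency as a path through a fault-tolerant network. The path carries a counter through all candidate witnesses of an $\exists\forall$ formula. A true witness identifies a few cells that meet every such path. If there is no witness, a path survives any $n^{1-\delta}$ deletions.

## 5 A Tractable Relaxation via Radius Slack

We keep sufficiency exact and relax only the benchmark for size.

**Definition 4 (Minimality up to Slack).** Let $\eta,\xi\in(0,1]$. A set $S$ is *$(\eta,\xi)$-robust* if $\mu(S,(1+\eta)\epsilon)\ge\xi\theta$. A set is an *$(\eta,\xi)$-minimal explanation* if it is sufficient at radius $\epsilon$ and no larger than any $(\eta,\xi)$-robust set.

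### 5.1 Tabulating Deviations at Each Budget

Set
$$r=\max\{10,\lceil 8/(p\eta)\rceil\},\quad T=r^2m,\quad \kappa=\xi\theta/m,\quad W=\lceil m/\xi\rceil .$$
For $U\subseteq C_\ell$ and a *level* $t\in\{0,\dots,2T\}$, let $\Delta_{\ell,U}(t)$ be the largest decrease of $G_\ell$ under a perturbation of the coordinates in $U$ with norm at most $\epsilon(t/T)^{1/p}$. Define the *table*
$$g_{\ell,U}(t)=\min\{W,\lceil\Delta_{\ell,U}(t)/\kappa\rceil\}.$$
Tables are nondecreasing and vanish at $0$. Each entry is found by binary search with the verifier. The quantity
$$V_S(B)=\max\Big\{\sum_\ell g_{\ell,C_\ell\setminus S}(t_\ell):\sum_\ell t_\ell\le B\Big\}$$
is then computable by the knapsack dynamic program.

**Proposition 5.** *If $V_S(T+m)<W$, then $\mu(S,\epsilon)>0$. If $S$ is $(\eta,\xi)$-robust, then $V_S((1+8/r)T)<W$.*

### 5.2 Finding the Explanation

**Theorem 6.** *The tables of an $s$-sparse NAM can be computed with $O(2^sr^2m^2\log(2m/\xi))$ verification queries, in $O(\log(2m/\xi))$ parallel rounds. Given the tables, an $(\eta,\xi)$-minimal explanation can be found*

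*(a) in time $\mathrm{poly}(2^s,n,r,\log(1/\xi))$ with an NP oracle;*

*(b) in time $2^{O(s)}(nr/\xi)^{O(r\log^2r)}$ with no oracle.*

For part (b), we summarize an optimal explanation by $\tilde O(r)$ numbers. Thresholds bound the effect of large perturbations on all but $\mathrm{poly}(r)$ exceptional components. Lagrangian prices bound the effect of small perturbations. The exceptional components are summarized jointly, since enumerating them would put $\mathrm{poly}(r)$ in the exponent.

**Algorithm 1** (terms are defined in Appendix C.2).

1. Compute all tables in parallel.
2. For every choice of thresholds and prices, build candidates by $O(\log r)$ rounds of concatenation. On each interval of components, keep one candidate per signature.
3. Return the smallest complete candidate $S$ with $V_S(T+m)<W$.

**Complexity.** For fixed $s$ and $\xi=1/n$, Algorithm 1 takes time $n^{\tilde O(1/\eta)}$ apart from verification. The dependence on $1/\eta$ in part (a) cannot be made polylogarithmic unless the hierarchy collapses. Indeed, the small explanations in Theorem 3 are robust for slacks of polynomial bit length (Lemma B.1).

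## 6 Optimality of the Relaxation

**Theorem 7.** *Fix a rational $p\ge1$ and $\delta\in(0,1)$. Assuming ETH, there is no algorithm that finds $(\eta,1/n)$-minimal explanations in time $f(1/\eta)N^{o(1/\eta)}$, where $N$ is the input length and $f$ is any computable function. For $\eta=1/n$, the task is NP-hard. Both claims hold for first-order NAMs with eight ReLUs per feature, even if the output may contain $n^{1-\delta}$ extra features.*

Verification queries on these components take polynomial time, so a verifier does not help. For fixed $s$, our results give the following picture.

| Radius slack $\eta$ | Margin $\xi$ | Complexity |
|---|---|---|
| $0$ | $0$ | $\Sigma_2^P$-hard to approximate within $n^{1-\delta}$ |
| $1/n$ | $1/n$ | NP-hard, and polynomial with an NP oracle |
| constant | $1/n$ | polynomial, with optimal exponent $\tilde\Theta(1/\eta)$ under ETH |

## 7 Related Work

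**Formal XAI.** Over product domains, smallest explanations of first-order NAMs are computable in polynomial time with an NP oracle [2, 5]. The $\Sigma_2^P$-hardness results of [1, 3, 4] all use feature interactions.

**Knapsack interdiction.** Exact knapsack interdiction is $\Sigma_2^P$-complete [6], also with unit deletion costs [7, 8]. Together with Lemma B.1, this already gives hardness of computing $\mathrm{OPT}$ exactly. The contribution of Theorem 3 is the gap, which our proof also establishes for unit-cost subset-sum interdiction. The algorithms of [9, 10] approximate the remaining profit at a fixed capacity. Our separation of large and small perturbations follows the same tradition as [9].

**Techniques.** Using expanding graphs to encode the existential witness of a $\Sigma_2^P$ problem is due to Umans [11], with near-optimal gaps for succinct problems in [12]. We use the expanders of [13]. Routing through an intermediate node is due to Valiant [14], and our count of poorly connected nodes follows Dwork et al. [15]. The concatenation rounds are an instance of the standard merge-and-reduce method.

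## 8 Conclusion

The tractability of sparse NAMs depends on both the model and the perturbation set decomposing over the components. Under a finite norm, even models without interactions admit essentially no approximation. Radius slack restores tractability, at a cost that we have determined up to logarithmic factors in the exponent.

# Appendix

Appendix A discusses limitations, Appendix B proves Theorem 3, and Appendix C proves the remaining results.

## A Limitations

Our results concern the worst case, and we report no experiments. Theorem 3 uses weights with polynomially many bits, and Theorem 6(a) shows that sensitivity to very small changes is essential to it. The bounds of Theorems 6(b) and 7 differ by a factor $O(\log^2(1/\eta))$ in the exponent. Theorem 7 does not address constant $\xi$.

## B Proof of Theorem 3

### B.1 From Knapsack Constraints to NAMs

A *menu system* consists of positive integers $T$ and $\Lambda$ and $n$ menus. Each menu is a list of pairs $(c_j,L_j)$ of positive integers, called cost and loss, strictly increasing in both coordinates. An *attack* selects at most one pair per menu, with total cost at most $T$ and total loss at least $\Lambda$. A set $S\subseteq[n]$ is *blocking* if every attack uses a menu in $S$.

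**Lemma B.1.** *From a menu system one can construct, in polynomial time, a radius $\epsilon$ and a monotone first-order NAM with two ReLUs per pair, such that the following hold at $x=0$, where $\theta=\Lambda-\frac12$.*

1. *If $S$ is not blocking, then $\mu(S,\epsilon)<0$.*
2. *If $S$ is blocking and $0\le\eta\le1/(8pT)$, then $\mu(S,(1+\eta)\epsilon)\ge\frac12$.*

**Proof.** By bisection, find positive rationals of polynomial bit length with $T\le\epsilon^p\le T+\frac14$ and, for each cost $c$,
$$c-\tfrac1{4n}\le(\rho_c^-)^p<(\rho_c^+)^p\le c .$$
Define the ramp
$$R_c(u)=\frac{\mathrm{ReLU}(u-\rho_c^-)-\mathrm{ReLU}(u-\rho_c^+)}{\rho_c^+-\rho_c^-}.$$
Let the bias be $\Lambda-\frac12$. Menu $i$ contributes the component $-\sum_j(L_j-L_{j-1})R_{c_j}(z_i)$, where $L_0=0$.

Given an attack that avoids $S$, set $z_i=\rho_c^+$ if it selects cost $c$ from menu $i$, and $z_i=0$ otherwise. Then $\|z\|_p^p\le T$ and $F(z)\le-\frac12$. This proves the first claim.

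For the second, let $z_S=0$ and $\|z\|_p\le(1+\eta)\epsilon$. Then
$$\|z\|_p^p\le(1+\tfrac1{4T})(T+\tfrac14)<T+\tfrac34 .$$
From each menu $i$, select the last pair with $z_i>\rho_{c_j}^-$, if there is one. The selection avoids $S$. Its cost is at most $\|z\|_p^p+\frac14<T+1$, hence at most $T$. As $S$ is blocking, its loss is at most $\Lambda-1$. This loss is an upper bound on $F(0)-F(z)$. $\square$

### B.2 A Fault-Tolerant Search for Witnesses

We reduce from the $\Sigma_2^P$-complete problem of deciding
$$\Phi=\exists a\in\{0,1\}^k\ \forall y\ \varphi(a,y),$$
where $\varphi$ is a Boolean formula and $k\ge1$. We identify $a$ with an integer in $[0,2^k)$. For a binary string $v$ of length at most $k$, let $I_v$ be the interval of integers with prefix $v$.

We use the following published result.

**Fact ([13, Theorem 3.3]).** *Let $E\in\mathbb F_q[X]$ be irreducible of degree $k+1$, and let $h,d\ge2$ be integers. For a polynomial $f$ of degree at most $k$, put $f_j=f^{h^j}\bmod E$ and*
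$$\Gamma(f)=\{(u,f_0(u),\dots,f_{d-2}(u)):u\in\mathbb F_q\}\subseteq\mathbb F_q^d .$$
*For any $J\le h^{d-1}$ distinct such polynomials, the union of their sets has size at least $(q-k(h-1)(d-1))J$.*

Fix an integer $d\ge4/\delta$. Choose a prime $q$ between $|\varphi|^{c_0}$ and $2|\varphi|^{c_0}$, where $c_0$ is a sufficiently large constant depending on $d$. In particular, $q>\max\{(4kd)^{d-1},128d\}$. A suitable $E$ can be found deterministically in time $\mathrm{poly}(k,q)$ [16].

Put $h=\lfloor q/(2kd)\rfloor$ and $K=q^{d-2}$. Then $h^{d-1}\ge(q/(4kd))^{d-1}\ge K$. Identify a string $v$ with the polynomial $X^{|v|}+\sum_iv_iX^{i-1}$. The Fact gives
$$\Big|\bigcup_{v\in\mathcal V}\Gamma(v)\Big|\ge qK/2\quad\text{for every set $\mathcal V$ of $K$ strings of length at most $k$.}\tag{1}$$

**The network.** A *cell* is a pair $(i,w)$ with layer $i\in\mathbb Z_{2d}$ and label $w\in\mathbb F_q^d$. There is an edge $(i,w)\to(i+1,w')$ whenever $w$ and $w'$ agree outside coordinate $(i\bmod d)+1$. All in-degrees and out-degrees equal $q$.

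For any labels $w,u$, there is a unique path of length $d$ from $(0,w)$ to $(d,u)$, which we call an *outward route*. There is likewise a unique *inward route* of length $d$ from $(d,u)$ to $(0,w)$. A cell on a route determines $d$ of the $2d$ coordinates of $(w,u)$. Each cell therefore lies on at most $q^d$ routes of each kind.

A *tour* is a simple directed path carrying a counter, which is $0$ before the first cell and $2^k$ after the last. Each cell changes the counter from $A$ to $A'$ by one of three rules:

- **Pass:** $A'=A$.
- **Refute:** $A'=A+1\le2^k$, and $\varphi(A,y)$ is false for some $y$.
- **Skip:** the cell is $(0,w)$, and some $v$ satisfies $w\in\Gamma(v)$ and $I_v=\{A,\dots,A'-1\}$.

**Lemma B.2.** *If $\Phi$ is true, some set of at most $(k+1)q$ cells meets every tour. If $\Phi$ is false, every set of at most $K$ cells is avoided by some tour.*

**Proof.** Suppose $a$ witnesses $\Phi$. Take the cells $(0,w)$ with $w\in\Gamma(v)$, where $v$ ranges over the $k+1$ prefixes of $a$. Every tour has a cell with $A\le a<A'$. That cell can neither pass nor refute, so it skips using a prefix of $a$. It is therefore one of the chosen cells.

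Now suppose that $\Phi$ is false and that at most $K$ cells are forbidden. We grow a path, and let $Z$ be the set of cells that are forbidden or already visited.

*Good labels.* Call $w$ *bad* if $Z$ meets more than a quarter of the outward routes from $(0,w)$, or more than a quarter of the inward routes to $(0,w)$. Otherwise call it *good*. Since $Z$ meets at most $|Z|q^d$ routes of each kind, there are at most $8|Z|$ bad labels. Bad labels stay bad as $Z$ grows.

*Moves.* Start at $(0,w)$ for a good label $w$. We maintain the invariant that the path ends at a cell $(0,w)$, and that at most half of the outward routes from it meet $Z\setminus\{(0,w)\}$.

Let $w'$ be any good label. Since $\frac12+\frac14<1$, there is a label $u$ such that the outward route from $(0,w)$ to $(d,u)$ avoids $Z\setminus\{(0,w)\}$ and the inward route from $(d,u)$ to $(0,w')$ avoids $Z$. A *move to $w'$* appends these two routes.

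A move adds $2d$ cells outside $Z$, one per layer, so the path stays simple. Each new cell in layers $1,\dots,d$ lies on at most a $1/q$ fraction of the outward routes from $(0,w')$. New cells in layers $d+1,\dots,2d-1$ lie on none. As $\frac14+\frac dq\le\frac12$, the invariant is preserved.

*The tour.* The following procedure $\mathrm{Clear}(v)$ advances the counter across $I_v$.

1. If $\Gamma(v)$ contains a good label, move to it, skip $I_v$ there, and return.
2. Otherwise, declare $v$ *open*. If $|v|<k$, run $\mathrm{Clear}(v0)$ and then $\mathrm{Clear}(v1)$. If $|v|=k$, move to any good label and refute $v$ there. This is legal because $\Phi$ is false.

All other cells pass. Run the procedure on the empty string. While at most $K$ strings are open, there have been at most $2K+1$ calls, each making at most one move. Hence
$$|Z|\le K+1+2d(2K+1)\le8dK,$$
and the number of bad labels is at most $64dK<qK/2<q^d$. So good labels exist during this time.

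If a $K$-th string became open, all labels in the sets $\Gamma(v)$ of the open strings would be bad. By (1), there would be at least $qK/2$ bad labels, a contradiction. The procedure therefore finishes and produces a tour. $\square$

### B.3 Encoding Tours as Subset Sums

Give each cell a circuit of AND and NOT gates. Its input specifies:

- an incoming edge, or the symbol "start";
- an outgoing edge, or the symbol "end";
- counters $A,A'\in\{0,\dots,2^k\}$, and a witness $y$ or $v$.

The circuit accepts if the input is well formed, one of the three rules holds with this witness, "start" implies $A=0$, and "end" implies $A'=2^k$.

The circuit also has a wire indicating "start". For each incoming edge, it has $k+2$ wires that carry $(1,A)$ if the edge is selected and zeros otherwise. For each outgoing edge, it has analogous wires carrying $(1,A')$.

Membership in $\Gamma(v)$ is checked by repeated squaring modulo $E$. Thus the circuit has size $q\cdot\mathrm{poly}(|\varphi|,\log q)$, where the polynomial does not depend on $c_0$.

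For each cell $\sigma$, introduce a 0/1 variable $\alpha_\sigma$ and a 0/1 variable for each wire. Impose the following equations, where each occurrence of $u'$ is a fresh 0/1 variable of $\sigma$:

| Circuit element | Equation |
|---|---|
| input wire $u$ | $u+u'=\alpha_\sigma$ |
| gate $u=\neg u_1$ | $u+u_1=\alpha_\sigma$ |
| gate $u=u_1\wedge u_2$ | $u_1+u_2=2u+u'$ |
| acceptance wire $u$ | $u=\alpha_\sigma$ |

If $\alpha_\sigma=0$, the only solution sets all variables of $\sigma$ to zero. If $\alpha_\sigma=1$, the solutions are exactly the accepting computations, and we call $\sigma$ *active*. Next, for each edge, equate the corresponding wires at its two ends. Finally, require the "start" wires to sum to $1$.

Every tour gives a solution whose nonzero variables all belong to cells of the tour.

Conversely, the active cells of any solution contain a tour. Begin at the starting cell and follow the selected outgoing edges. The edge equations force each successor to be active, to select the same edge, and to receive the same counter. No cell repeats, since each cell selects at most one incoming edge and the starting cell selects none. The path therefore reaches "end".

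Let $n_0$ be the number of variables so far. Add $2n_0$ dummy variables, and one last equation stating that all $n=3n_0$ variables sum to $n_0$. For sufficiently large $c_0$,
$$q^d\le n_0\le n\le q^{d+2}.$$

Write the equations as $\sum_iQ_{ei}u_i=b_e$ for $e=0,\dots,J$, with the last equation at $e=J$. Let $M$ be an integer exceeding the sum of all $|Q_{ei}|$ and $|b_e|$. Set
$$c_i=\sum_eM^eQ_{ei},\qquad T=\sum_eM^eb_e .$$
These integers are positive because the term $e=J$ dominates. For a 0/1 vector $u$, every residual $\sum_iQ_{ei}u_i-b_e$ has absolute value below $M$. Reducing successively modulo $M$ shows that $\sum_ic_iu_i=T$ holds exactly when $u$ solves the system.

**Proof of Theorem 3.** Give menu $i$ the single pair $(c_i,c_i)$, and set $\Lambda=T$. The attacks are exactly the solutions of the system. Apply Lemma B.1, so that the sufficient sets are exactly the blocking sets. The whole construction takes polynomial time.

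If $\Phi$ is true, the variables $\alpha_\sigma$ of the cells given by Lemma B.2 form a blocking set. Hence
$$\mathrm{OPT}\le(k+1)q\le q^2\le n^{2/d}\le n^\delta .$$

If $\Phi$ is false, let $|S|\le K$, and forbid each cell that has a variable in $S$. Lemma B.2 gives a tour, and thus a solution of the equations on the first $n_0$ variables that vanishes on $S$. At least $2n_0-K\ge n_0$ dummies lie outside $S$, so we can also satisfy the last equation. Thus $S$ is not blocking, and
$$\mathrm{OPT}>q^{d-2}\ge n^{(d-2)/(d+2)}\ge n^{1-\delta}.\qquad\square$$

## C Omitted Proofs

### C.1 Proof of Proposition 5

We return to the notation of Section 5. Suppose $V_S(T+m)<W$, and let $z_S=x_S$ and $\|z-x\|_p\le\epsilon$. The levels
$$t_\ell=\big\lceil T\|z_{C_\ell}-x_{C_\ell}\|_p^p/\epsilon^p\big\rceil$$
sum to at most $T+m$. Their table entries therefore sum to at most $W-1<m/\xi$, so none is truncated at $W$. Hence $F(z)>\theta-\kappa m/\xi=0$.

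Now let $S$ be robust. Take levels with sum at most $(1+8/r)T\le(1+\eta)^pT$. Concatenating the corresponding worst perturbations gives a point within distance $(1+\eta)\epsilon$ of $x$. The deviations thus sum to at most $(1-\xi)\theta$. Rounding adds less than $1$ per component, so the entries sum to less than $(1-\xi)\theta/\kappa+m=m/\xi\le W$. $\square$

### C.2 Proof of Theorem 6

There are at most $2^sm(2T+1)$ table entries, each found by an independent binary search over $\{0,\dots,W\}$. This gives the query bounds.

By Proposition 5, every set that passes the test $V_S(T+m)<W$ is sufficient. Every robust set passes, since $T+m\le(1+8/r)T$. The test runs in time polynomial in the size of the tables, so an NP oracle finds a smallest passing set. This proves (a).

For (b), let $S^*$ be a smallest robust set. It suffices to generate a list containing a set $S$ with
$$|S|=|S^*|\quad\text{and}\quad V_S(T+m)\le V_{S^*}((1+8/r)T).\tag{2}$$
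A *candidate* on an interval $I\subseteq[m]$ chooses a free set, and hence a table, for each component in $I$. Its size is the number of features it fixes. The *loss* of a choice of levels is the sum of the corresponding table entries.

**Step 1: Thresholds.** Let
$$\mathcal L=\{\lfloor rm(1+1/r)^j\rfloor:j\ge0\}\cap[0,2T].$$
Then $|\mathcal L|=O(r\log r)$. Every integer $t\in(rm,T+m]$ has a rounding $\hat t\in\mathcal L$ with $t\le\hat t\le(1+1/r)t$.

The *gain* of a table $g$ at $t\in\mathcal L$ is $g(t)-g(m)$. Let $\tau(t)$ be the $3r^2$-th largest gain at $t$ among the $m$ tables of $S^*$, or $0$ if $m<3r^2$. Call a table *exceptional* if its gain exceeds $\tau(t)$ at some $t\in\mathcal L$, and *ordinary* otherwise. Then $S^*$ has at most $2^H$ exceptional tables, where
$$H=\lceil\log_2(3r^2|\mathcal L|)\rceil=O(\log r).$$

For a candidate $S$, let $E_S(B)$ be the largest loss on its exceptional tables with total level at most $B$. Let $P_S(B)$ be the same quantity for its ordinary tables, with each level restricted to at most $rm$.

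**Step 2: Prices.** For $\lambda\ge0$, let
$$D_S(\lambda)=\sum_{g\text{ ordinary in }S}\ \max_{0\le t\le rm}\,(g(t)-\lambda t).$$
Clearly $P_S(B)\le\lambda B+D_S(\lambda)$. We claim that for each $B\ge0$ there is a price $\lambda=a/a'$, with integers $0\le a\le W$ and $1\le a'\le rm$, such that
$$\lambda B+D_{S^*}(\lambda)\le P_{S^*}(B+rm).$$

The left side is convex and piecewise linear in $\lambda$, and equals $\lambda B$ for $\lambda\ge W$. It is minimized at $0$ or at a breakpoint, and all these points have the stated form. At such a minimizer the right derivative is nonnegative, so the smallest maximizing levels sum to at most $B$. If $\lambda=0$, these levels prove the claim.

If $\lambda>0$, the left derivative is nonpositive, so the largest maximizing levels sum to at least $B$. Switch from smallest to largest maximizers, one table at a time, until the total is at least $B$. The total is then at most $B+rm$, and the loss is at least $D_{S^*}(\lambda)+\lambda B$. This proves the claim.

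Let $\lambda_j$ be the price for $B=jrm$, for $j=0,\dots,r+1$. If $D_S(\lambda_j)=D_{S^*}(\lambda_j)$ for all $j$, then rounding $B$ up to a multiple of $rm$ gives
$$P_S(B)\le P_{S^*}(B+2rm)\qquad\text{for }B\le T+m.\tag{3}$$
The algorithm tries all $(W+1)^{|\mathcal L|}((W+1)rm)^{r+2}$ choices of thresholds and prices. We analyze the correct choice.

**Step 3: Concatenation.** Put $\alpha=1/(r(H+1))$ and $\beta=rm/2^H$. Define a grid by $B_0=0$ and $B_{i+1}=(1+\alpha)B_i+\beta$, stopping at the first point that is at least $2^{H+1}T$. Since $B_i=\beta((1+\alpha)^i-1)/\alpha$, the grid has $O(H/\alpha)=O(r\log^2r)$ points.

The *signature* of a candidate $S$ consists of its size, the values $D_S(\lambda_j)$, and the values $E_S(B_i)$. The latter two kinds of value lie in $[0,mW]$ and have known denominators of at most $rm$. There are therefore $(nr/\xi)^{O(r\log^2r)}$ signatures.

If $S$ and $S'$ have the same signature and at most $2^H$ exceptional tables each, then
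$$E_S(B)\le E_{S'}((1+\alpha)B+\beta)\qquad\text{for all }B\ge0.\tag{4}$$
To see this, round $B$ up to the grid. Beyond the last grid point, both functions are constant and equal.

For every interval $I$, including the empty one, build the following families.

- $\mathcal F_0(I)$ has one representative for each signature of a candidate on $I$ with at most one exceptional table. To compute it, try each choice of that table, or none. Then run a dynamic program over the size and the values $D(\lambda_j)$, which are additive.
- For $1\le h\le H$, split $I$ into consecutive intervals $I',I''$ in every way. Concatenate every member of $\mathcal F_{h-1}(I')$ with every member of $\mathcal F_{h-1}(I'')$. Keep one result per signature in $\mathcal F_h(I)$.

Members of $\mathcal F_h(I)$ have at most $2^h$ exceptional tables. The total running time is as stated in (b).

Suppose $S^*$ has at most $2^h$ exceptional tables in $I$. We claim that some $S\in\mathcal F_h(I)$ has the same size and the same values $D(\lambda_j)$ as the restriction $S^*|_I$, and satisfies, for all $B\ge0$,
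$$E_S(B)\le E_{S^*|_I}\big((1+\alpha)^{h+1}(B+(2^{h+1}-1)\beta)\big).$$
For $h=0$, this follows from (4). For $h\ge1$, split $I$ so that each part contains at most $2^{h-1}$ exceptional tables of $S^*$. Concatenate the two candidates given by induction. Dividing the budget between the parts shows that the result $S'$ satisfies
$$E_{S'}(B)\le E_{S^*|_I}\big((1+\alpha)^h(B+(2^{h+1}-2)\beta)\big).$$
Applying (4) to the stored representative of $S'$ proves the claim.

Take $h=H$ and $I=[m]$, and note that $(1+\alpha)^{H+1}\le1+2/r$. We obtain a listed set $S$ with $|S|=|S^*|$ that satisfies (3) and
$$E_S(B)\le E_{S^*}((1+2/r)(B+2rm)).\tag{5}$$

**Step 4: Proving (2).** Take levels $t_\ell$ attaining $V_S(T+m)$. Call an ordinary component *large* if $t_\ell>rm$. There are at most $r$ large components. Let $X$, $Y$ and $Z$ be the total levels of the exceptional, the ordinary non-large, and the large components, respectively.

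The table of a large component satisfies $g(t_\ell)\le g(m)+\tau(\hat t_\ell)$. Lowering all large components to level $m$ leaves an ordinary total of at most $\min\{Y+rm,\,T+m\}$. So (3) and (5) give
$$V_S(T+m)\le E_{S^*}((1+2/r)(X+2rm))+P_{S^*}(Y+3rm)+\sum_{\ell\text{ large}}\tau(\hat t_\ell).\tag{6}$$

We now achieve at least this loss on $S^*$. The first two terms concern disjoint components, so they can be attained together. We will spend at most $\hat t_\ell$ more for each large $\ell$. Since $X+Y+Z\le T+m$ and $r\ge10$, the total level never exceeds
$$(1+2/r)(T+m+2rm)+3rm\le(1+8/r)T\le2T.$$
In particular, at most $2r^2$ components have level above $m$ at any time.

Process the large indices $\ell$ with $\tau(\hat t_\ell)>0$ in turn. At least $3r^2$ tables of $S^*$ have gain at least $\tau(\hat t_\ell)$ at $\hat t_\ell$. One of them currently has level at most $m$. Raising it to $\hat t_\ell$ increases the loss by at least $\tau(\hat t_\ell)$.

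The final loss is at least the right side of (6). This proves (2), and hence (b). $\square$

### C.3 Proof of Theorem 7

In Multicolored Clique, we are given a graph with $k$ independent vertex classes, each identified with $[\nu]$, and we ask for a clique with one vertex per class. The problem is NP-hard. Under ETH, it has no algorithm with running time $f(k)\nu^{o(k)}$. This is proved for Clique in [17], and transfers by the standard reduction that takes $k$ copies of the vertex set.

Define a menu system with
$$T=6k+1,\qquad M=2\nu,\qquad \Lambda=MT+\nu+2,\qquad t_j=2k+j\quad(j\in[k]).$$
Each edge gets a menu of four pairs. An endpoint $u$ in class $j$ contributes
$$(t_j,\ Mt_j+u)\qquad\text{and}\qquad(T-t_j,\ M(T-t_j)+\nu+1-u).$$
The four costs are distinct, and the losses increase with the costs.

Make $R$ copies of each menu, so that $n$ is $R$ times the number of edges. A polynomially large $R$ ensures $R>n^{1-\delta}$ and $n\ge\max\{2\Lambda,8pT\}$.

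Every cost exceeds $T/3$, so an attack has at most two pairs. If their total cost is below $T$, their loss is at most $M(T-1)+2\nu<\Lambda$. An attack therefore has costs $t_j$ and $T-t_j$ for some $j$. If these come from endpoints $u$ and $u'$ respectively, the loss is $MT+\nu+1+u-u'$. This reaches $\Lambda$ exactly when $u>u'$.

It follows that $S$ is blocking exactly when the edges with a copy outside $S$ use at most one vertex of each class. If the clique exists, there is a blocking set of size $n-R\binom k2$. Otherwise, every blocking set has size at least $n-R\binom k2+R$.

Apply Lemma B.1. Every sufficient set is blocking. Since $\theta/n\le\frac12$, every blocking set is $(\eta,1/n)$-robust for all $\eta\le1/(8pT)$. Hence the size of an $(\eta,1/n)$-minimal explanation decides the instance, even with $n^{1-\delta}<R$ extra features.

Taking $\eta=1/(8pT)=\Theta(1/k)$ gives the ETH bound. Taking $\eta=1/n$ gives NP-hardness. $\square$
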